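# Linear Identifiability of Internal Variables Can Fail as Soon as They Outnumber the Strain Components

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-potential constitutive law, $m$ strain components drive $n$ internal variables. Raj, Cao, Stuart and Bhattacharya showed that the stress–strain response fixes these variables up to a linear transform, under hypotheses that require $n\le m$. We show that this restriction cannot be removed, even for minimal models whose potentials are smooth with positive definite Hessians. For every $n>m$ we construct two such models that give the same stress for all strain histories, although no nonzero linear combination of one set of internal variables is an affine function of the other set. On any bounded strain range, linear identifiability fails for *every* such model with a quadratic energy and $n>m$, and the free energy is also undetermined.

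We then prove converse results for minimal linear viscoelastic laws, compared with models of the same class and dimension. Linear identifiability holds when the strain is unrestricted. Under a rank condition, tests of amplitude $\rho$ leave a worst-case nonlinearity at the rest state of exact order $1/\rho$. For $n=m+1$ and full-rank coupling, we classify all equivalent models near the rest state.

## 1 Introduction

An inelastic material is often described by a free energy and a convex dissipation potential, which together govern a set of internal variables [4]. When the potentials are learned from stress–strain data, the internal variables are never observed, and different fits return different ones [3]. They can be interpreted only to the extent that this ambiguity is understood.

Raj, Cao, Stuart and Bhattacharya [6] consider two models with the same response whose internal variables are related by a diffeomorphism. They conclude that the diffeomorphism is linear, assuming that the rate of the internal variables can be steered through an open set at each state of an open set. For smooth potentials, the rates available at one state are a smooth image of the strain space. The assumption therefore forces the number $n$ of internal variables to be at most the number $m$ of strain components.

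The last example of [6] is linear viscoelasticity with $n>m$, for which the question is left open. This regime is common, since two Maxwell branches already give $n=2m$. One might expect ordinary controllability and observability to be an adequate substitute for the assumption. We show that they are not. Throughout, the potentials are smooth with positive definite Hessians, and *minimal* means that the linearization at rest is controllable and observable.

**(C1)** For every $n>m$ there are two minimal models with the same response to all strain histories that share no linear combination of internal variables (Theorem 4.1). In a second construction, $n-m$ of the variables are replaced by prescribed increasing functions of themselves, arbitrary on a compact interval (Theorem 4.2).

A related question in control theory is Varaiya's conjecture that equivalent gradient systems are isometric. Basto Gonçalves disproved it; see [2, Section 6] for his example [1] and for a uniqueness theorem under further hypotheses. That example uses state-dependent metrics. Here both dissipation potentials must be independent of the state, which is the source of the rigidity in [6].

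**(C2)** On each bounded strain range, every minimal model with a quadratic energy and $n>m$ has an infinite-dimensional family of equivalent models, with nonlinearly related variables and different free energies (Theorem 4.4).

The closest earlier idea is Ladevèze's normal formulation of plasticity [5], in which a hardening variable and its force are reparametrized together to make the state law linear. The transformation in Section 3.2 is of that kind. We extend it to a general pairing of state and force transformations, and we control convexity in controllable models.

**(C3)** For minimal linear viscoelastic laws, unrestricted strains restore linear identifiability in every dimension (Theorem 4.6). Under a rank condition, the nonlinearity left at rest by tests of amplitude $\rho$ has exact order $1/\rho$ (Theorem 4.7). For $n=m+1$ and full-rank coupling, the transformations in (C2) and the linear ones are the only ambiguity near rest (Theorem 4.8).

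Linear realization theory [7] compares a linear model only with other linear models. Likewise, the uniqueness of the compatible stored energy of a relaxation system, discussed in [8, 9], concerns quadratic energies. In (C3) the competing model is nonlinear, and no map between the two sets of variables is assumed in advance.

Section 2 fixes the setting and Section 3 develops the construction. Section 4 states the results and Section 5 discusses their limits. The proofs of the results in Section 4 are in the Appendix.

## 2 Mathematical Framework

### 2.1 Two-Potential Constitutive Laws

As in the identifiability analysis of [6], the strain is an unconstrained vector in $\mathbb R^m$. Fix a time $t_*>0$. A *history* is a bounded measurable function $F:[0,t_*]\to\mathbb R^m$. A model $(\mathcal W,\mathcal D)$ defines the stress $S$ and the internal variables $\xi\in\mathbb R^n$ by

$$
S=\partial_f\mathcal W(F,\xi),\qquad \dot\xi=\nabla\mathcal D\big(d(F,\xi)\big),\qquad \xi(0)=0, \tag{2.1}
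$$

where $d(f,p):=-\partial_p\mathcal W(f,p)$ is the driving force. For a second model we use tildes, and we write $\eta$ for its internal variables.

**Definition 2.1.** A model is *admissible* if $\mathcal W:\mathbb R^m\times\mathbb R^n\to\mathbb R$ and $\mathcal D:\mathbb R^n\to\mathbb R$ are smooth, have positive definite Hessians everywhere, and vanish at the origin together with their gradients, and if $\mathcal D$ grows superlinearly.

The Legendre transform of $\mathcal D$ is then smooth and strictly convex, with minimum zero at zero. Admissible models therefore satisfy the standing assumption of [6] and the second law.

A linear substitution $p\mapsto Ap$, $d\mapsto A^{-\top}d$ does not change the response [6]. We use such substitutions freely.

### 2.2 Minimality and Equivalence

Put $K=\partial_p^2\mathcal W(0,0)$, $B=\partial_f d(0,0)$ and $G=\nabla^2\mathcal D(0)$. The linearization of (2.1) at rest is

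$$
\dot\xi=G(BF-K\xi),\qquad S=\partial_f^2\mathcal W(0,0)F-B^\top\xi. \tag{2.2}
$$

A model is *linear* if both potentials are quadratic, so that (2.1) and (2.2) coincide.

**Definition 2.2.** An admissible model is *minimal* if the columns of the matrices $(GK)^jGB$, $j\ge0$, span $\mathbb R^n$.

This is Kalman's controllability condition for (2.2). It also gives observability, because $(B^\top(GK)^j)^\top=G^{-1}(GK)^jGB$. Two standard consequences follow [7]. Arbitrarily small histories reach a full neighbourhood of the origin, and no admissible model with fewer internal variables has the same response.

**Definition 2.3.** Let $0<\rho\le\infty$. Two models are *$\rho$-equivalent* if, for every history with $\sup|F|\le\rho$, both solutions exist on $[0,t_*]$ and the stresses agree. They are $\rho$-equivalent *through* a diffeomorphism $\mathcal T$ if, in addition, $\eta(t)=\mathcal T(\xi(t))$ for all these histories.

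An admissible model that is $\rho$-equivalent to a minimal model with the same $n$ is itself minimal, since the two linearizations have the same response.

## 3 Methodology

### 3.1 Paired Changes of State and Force

**Lemma 3.1.** *Let $(\mathcal W,\mathcal D)$ be admissible, and let $\Omega$ be an open set containing the range of $d$. Let $\mathcal T$ be a diffeomorphism of $\mathbb R^n$ and let $\Psi:\Omega\to\mathbb R^n$ be smooth, with $\mathcal T(0)=\Psi(0)=0$ and*

$$
\nabla\Psi\big(d(f,p)\big)^\top\nabla\mathcal T(p)=I\qquad\text{for all }(f,p). \tag{3.1}
$$

*Then there is an admissible energy $\widetilde{\mathcal W}$ with*

$$
\partial_f\widetilde{\mathcal W}(f,\mathcal T(p))=\partial_f\mathcal W(f,p),\qquad
-\partial_{\tilde p}\widetilde{\mathcal W}(f,\mathcal T(p))=\Psi(d(f,p)).
$$

*Suppose also that $\widetilde{\mathcal D}\circ\Psi=\mathcal D$ near the forces attained along a solution $\xi$ of (2.1). Then $\mathcal T(\xi)$ solves the model $(\widetilde{\mathcal W},\widetilde{\mathcal D})$ and gives the same stress.*

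*Proof.* Define a vector field $X$ on $\mathbb R^{m+n}$ by
$$X(f,\mathcal T(p))=\big(\partial_f\mathcal W(f,p),\,-\Psi(d(f,p))\big).$$
With $J=\operatorname{diag}(I,\nabla\mathcal T)$, condition (3.1) gives $\nabla X=J^{-\top}\nabla^2\mathcal W\,J^{-1}$. This matrix is symmetric and positive definite, and $X(0)=0$. Hence $X$ is the gradient of an admissible energy.

Differentiating $\widetilde{\mathcal D}\circ\Psi=\mathcal D$ and using (3.1) gives
$$\nabla\widetilde{\mathcal D}(\Psi(d))=\nabla\mathcal T(\xi)\nabla\mathcal D(d)=\tfrac{\mathrm d}{\mathrm dt}\mathcal T(\xi).\qquad\blacksquare$$

If the state and the force can be varied independently, (3.1) makes both Jacobians constant. For $n>m$, the pairs $(p,d)$ fill a set of dimension at most $n+m<2n$, which leaves room for nonlinear solutions. It remains to make $\widetilde{\mathcal D}$ convex.

**Lemma 3.2.** *Let $\mathcal D$ be admissible and let $C\subset\Omega$ be compact, with $0\in C$. There are a compact set $C'\subset\Omega$ and $\varepsilon>0$ with the following property. If $\Psi(0)=0$ and $\|\Psi-\mathrm{id}\|_{C^2(C')}<\varepsilon$, then some admissible $\widetilde{\mathcal D}$ satisfies $\widetilde{\mathcal D}\circ\Psi=\mathcal D$ near $C$.*

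*Proof.* Take a smooth cutoff $\zeta$ that equals one near $C$ and has compact support $C'\subset\Omega$. For small $\varepsilon$, the map $\Phi=\mathrm{id}+\zeta(\Psi-\mathrm{id})$ is a diffeomorphism of $\mathbb R^n$. It fixes the origin and every point outside $C'$.

Put $\widetilde{\mathcal D}=\mathcal D\circ\Phi^{-1}$. This function equals $\mathcal D$ outside $C'$. On $C'$ it is $C^2$-close to $\mathcal D$, whose Hessian is uniformly positive definite there. ∎

### 3.2 Split Energies

Write $p=(x,w)$ and $d=(\sigma,y)$, with $w,y\in\mathbb R$. Suppose that

$$
\mathcal W(f,x,w)=V(f,x)+\tfrac12w^2, \tag{3.2}
$$

so that $y=-w$. Let $\tau$ be an increasing diffeomorphism of $\mathbb R$ with $\tau(0)=0$. Then (3.1) holds for

$$
\mathcal T(x,w)=(x,\tau(w)),\qquad \Psi(\sigma,y)=(\sigma,\psi(y)),\qquad \psi(y)=\int_0^y\frac{\mathrm dr}{\tau'(-r)}. \tag{3.3}
$$

The new potentials are

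$$
\widetilde{\mathcal W}(f,x,\tau(w))=V(f,x)+\int_0^w\!\!\int_0^r\frac{\tau'(r)}{\tau'(s)}\,\mathrm ds\,\mathrm dr,\qquad
\widetilde{\mathcal D}(\sigma,\psi(y))=\mathcal D(\sigma,y). \tag{3.4}
$$

The convexity of $\widetilde{\mathcal D}$ can be read from the chain rule:

$$
\nabla\Psi^\top(\nabla^2\widetilde{\mathcal D}\circ\Psi)\nabla\Psi
=\nabla^2\mathcal D-\frac{\tau''(-y)}{\tau'(-y)}\,\partial_y\mathcal D\;e_y\otimes e_y. \tag{3.5}
$$

If several variables $w_j$ split off as in (3.2), they can be transformed simultaneously. Each contributes one correction term to (3.5).

**Example 3.3.** Take $m=1$, $n=2$ and the minimal linear model

$$
\mathcal W=\tfrac12f^2+\tfrac12(f-x)^2+\tfrac12w^2,\qquad \mathcal D=\sigma^2+\sigma y+y^2.
$$

The substitution $\tilde w=e^w-1$ gives, near the origin,

$$
\widetilde{\mathcal W}=\tfrac12f^2+\tfrac12(f-x)^2+\tilde w-\log(1+\tilde w),\qquad
\widetilde{\mathcal D}(\sigma,z)=\mathcal D(\sigma,\log(1+z)).
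$$

The new force is $z=e^{-w}-1$, so the new evolution law reads $\dot{\tilde w}=e^w\,\partial_y\mathcal D(\sigma,-w)=e^w\dot w$. The stress $2F-x$ is unchanged. By (3.5), the Hessian of $\widetilde{\mathcal D}$ is positive definite exactly where $\dot w<3/2$. Thus the equivalence is exact, and it is convexity that limits the range of strain.

## 4 Results and Discussion

Section 4.1 gives counterexamples that hold for all histories. Section 4.2 treats quadratic energies on bounded strain ranges. Section 4.3 contains the converse results.

### 4.1 Counterexamples for Unrestricted Strain

The two constructions below satisfy every hypothesis of the identifiability theorem of [6] except its assumption on the rates. In the first, one extra internal variable is enough to destroy every linear relation.

**Theorem 4.1.** *For every $n>m\ge1$ there are two minimal admissible models that are $\infty$-equivalent through a diffeomorphism $\mathcal T$ of $\mathbb R^n$ with the following property. For every $\ell\ne0$, the function $\ell\cdot\mathcal T$ is not affine on any nonempty open set. The first model has a quadratic dissipation potential.*

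In the second construction, the departure from linearity can be as large as we like.

**Theorem 4.2.** *Let $m\ge1$ and $k=n-m\ge1$. Let $\tau_1,\dots,\tau_k$ be smooth functions on $\mathbb R$ with $\tau_j(0)=0$, $\tau_j'>0$ and $\tau_j''$ compactly supported. There are two minimal admissible models that are $\infty$-equivalent through*

$$
\mathcal T(x,w_1,\dots,w_k)=\big(x,\tau_1(w_1),\dots,\tau_k(w_k)\big),\qquad x\in\mathbb R^m.
$$

*The first model has a quadratic energy. Each $w_j(t_*)$ takes every real value as the history varies.*

The phenomenon also occurs in familiar models.

**Example 4.3 (Taylor average of two Eyring elements).** Let $m=1$, let $k_1\neq k_2$ be positive, and set

$$
\mathcal W=\tfrac12f^2+\tfrac12\sum_{i=1}^2(f-p_i)^2,\qquad \mathcal D=\sum_{i=1}^2k_i(\cosh d_i-1).
$$

This model is minimal, and it has the form (3.2) with $w=(p_1-p_2)/\sqrt2$. On a strip $|y|\le R$, the numbers $\cosh d_1$ and $\cosh d_2$ are comparable, so $\nabla^2\mathcal D\ge c_R|\partial_y\mathcal D|\,I$ for some $c_R>0$. By (3.5) and Lemma 3.1, every $\tau$ with $\tau''$ supported in $[-R,R]$ and $|\tau''/\tau'|<c_R$ gives an $\infty$-equivalent admissible model.

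### 4.2 Quadratic Energies on a Bounded Strain Range

**Theorem 4.4.** *Let $(\mathcal W,\mathcal D)$ be a minimal admissible model with $\mathcal W$ quadratic and $n>m$, and let $\rho<\infty$. In suitable linear coordinates, $\mathcal W$ has the form (3.2), and there are $R,\varepsilon>0$ for which the following holds.*

*For every diffeomorphism $\tau$ of $\mathbb R$ with $\tau(0)=0$ and $\|\tau-\mathrm{id}\|_{C^2[-R,R]}<\varepsilon$, some admissible model is $\rho$-equivalent to $(\mathcal W,\mathcal D)$ through $\mathcal T(x,w)=(x,\tau(w))$. Unless $\tau$ is linear near zero, the two free energies differ at reachable states.*

Different germs of $\tau$ at zero, normalized by $\tau'(0)=1$, give internal variables that are not linearly related. The constants $R$ and $\varepsilon$ do not depend on $t_*$, so longer tests do not remove the ambiguity. Since the two models receive the same work but store different energies, they also predict different dissipation.

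### 4.3 Identifiability of Linear Viscoelastic Laws

In this subsection $(\mathcal W,\mathcal D)$ is a minimal linear model. A *$\rho$-competitor* is any admissible model with $n$ internal variables that is $\rho$-equivalent to it. The map between the two sets of variables then exists automatically.

**Lemma 4.5.** *For every $\rho$-competitor there are an open ball $P$ centred at the origin and a diffeomorphism $\mathcal T$ of $P$ onto an open set, such that $\eta(t)=\mathcal T(\xi(t))$ for as long as $\xi$ stays in $P$. If $\rho=\infty$, one can take $P=\mathbb R^n$.*

The next result shows that Theorem 4.4 does not extend to $\rho=\infty$.

**Theorem 4.6.** *Let $m$ and $n$ be arbitrary. For every $\infty$-competitor there is $A\in\mathrm{GL}(n,\mathbb R)$ such that*

$$
\eta=A\xi,\qquad \widetilde{\mathcal W}(f,Ap)=\mathcal W(f,p),\qquad \widetilde{\mathcal D}(A^{-\top}d)=\mathcal D(d).
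$$

Theorems 4.4 and 4.6 settle the open example of [6] for minimal admissible models. By Theorems 4.1 and 4.2, Theorem 4.6 becomes false if only one of the two potentials is assumed to be quadratic.

To measure the ambiguity that remains at a finite amplitude, define

$$
\mathcal N(\rho)=\sup_{\rho\text{-competitors}}\big|\nabla\mathcal T(0)^{-1}\nabla^2\mathcal T(0)\big|.
$$

The quantity inside the supremum is unchanged by linear transforms of $\eta$.

**Theorem 4.7.** *Let $n>m$. There is $c\in(0,\infty]$ such that $\mathcal N(\rho)=c/\rho$ for all $0<\rho<\infty$. If $\operatorname{rank}[\,GB,\ GKGB\,]=n$, then $c<\infty$.*

The rank condition requires $n\le2m$. It holds, for instance, for two Maxwell branches with distinct scalar relaxation times. In the first dimension beyond the range of [6], we can describe every competitor near rest.

**Theorem 4.8.** *Let $n=m+1$ and $\operatorname{rank}B=m$, and use coordinates in which (3.2) holds. For any $\rho$-competitor, put $A=\nabla\mathcal T(0)$. There is a smooth $\tau$ with $\tau(0)=0$ and $\tau'(0)=1$ such that*

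$$
\mathcal T(x,w)=A\,(x,\tau(w))\qquad\text{near the origin}.
$$

*After the linear transform $A$ is undone, the potentials of the competitor are given by (3.4) near the origin. Conversely, every such germ $\tau$ occurs for all sufficiently small $\rho$.*

## 5 Conclusion

For admissible models, minimality does not extend linear identifiability beyond $n=m$. One extra variable can remove every linear relation between two exact fits. For a minimal linear viscoelastic law with $n>m$, the internal variables and the free energy are ambiguous on every bounded strain range, and unrestricted strains remove this ambiguity.

The counterexamples use energies of a special form. We make no claim about typical nonlinear energies or about the networks trained in [6]. Rate-independent and other degenerate potentials lie outside Definition 2.1. Two questions remain open here: the classification for $n\ge m+2$, and the finiteness of $c$ in Theorem 4.7 without the rank condition.

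## Appendix A Proofs

### A.1 Proof of Theorem 4.1

*The first model.* Write $p=(x,w)\in\mathbb R^{n-1}\times\mathbb R$, and set $f_j=0$ for $j>m$. For $1\le j\le n-1$ define $\phi_j(w)=(1-\cos jw)/(4n^3)$, so that $\sum_j|\phi_j''|\le1/4$. Let

$$
\mathcal W=\tfrac12|f|^2+\sum_{j=1}^{n-1}\log\cosh\big(x_j-\phi_j(w)-f_j\big)+\tfrac12w^2,\qquad
\mathcal D=\tfrac12\,d\cdot Gd.
$$

Here $G$ is the positive definite tridiagonal matrix with diagonal entries $3$ and adjacent entries $1$. The force $d=(\sigma,y)$ is

$$
\sigma_j=-\tanh\big(x_j-\phi_j(w)-f_j\big),\qquad y=-w-\sigma\cdot\phi'(w). \tag{A.1}
$$

The Hessian form of $\mathcal W$ is

$$
|\delta f|^2+\sum_j(1-\sigma_j^2)(\delta x_j-\phi_j'\,\delta w-\delta f_j)^2+(1+\sigma\cdot\phi'')\,\delta w^2,
$$

which is positive definite. At rest, $K=I$ and the first column of $B$ is $e_1$. Since $e_1$ is a cyclic vector of the invertible matrix $G$, the model is minimal.

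Because $|\sigma_j|<1$, we have $\dot w=-3w+O(1)$ uniformly over all histories. Solutions therefore exist, and their forces lie in one compact subset $C$ of $\Omega=(-2,2)^{n-1}\times\mathbb R$.

*The paired transformation.* For $0<\epsilon<1$, define $\tau:\mathbb R\to\mathbb R$ and $\mu,\alpha:\mathbb R\to\mathbb R^{n-1}$, all vanishing at zero, by

$$
\tau'=\frac1{1+\epsilon\tanh w},\qquad \mu'=\frac{\phi''}{\tau'},\qquad \alpha'=\tau'\mu-\phi'.
$$

Then $\mathcal T(x,w)=(x+\alpha(w),\tau(w))$ is a diffeomorphism of $\mathbb R^n$.

For $\sigma\in(-2,2)^{n-1}$ we have $1+\sigma\cdot\phi''\ge1/2$. The second equation of (A.1) therefore defines a smooth function $w(\sigma,y)$ on $\Omega$. Put $\Psi(\sigma,y)=(\sigma,z)$, where

$$
z=-\int_0^{w(\sigma,y)}(1+\epsilon\tanh r)\big(1+\sigma\cdot\phi''(r)\big)\,\mathrm dr.
$$

Since $\delta y=-(1+\sigma\cdot\phi'')\,\delta w-\phi'\cdot\delta\sigma$, we find

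$$
\delta z=\frac{\delta y+\phi'\cdot\delta\sigma}{\tau'}-\mu\cdot\delta\sigma=\frac{\delta y-\alpha'\cdot\delta\sigma}{\tau'}.
$$

Thus

$$
\nabla\Psi=\begin{pmatrix}I&0\\-\alpha'^{\top}/\tau'&1/\tau'\end{pmatrix},\qquad
\nabla\mathcal T=\begin{pmatrix}I&\alpha'\\0&\tau'\end{pmatrix},
$$

and (3.1) holds. Moreover, $\Psi-\mathrm{id}$ is $\epsilon$ times a fixed smooth map. For small $\epsilon$, Lemmas 3.1 and 3.2 give an admissible model that is $\infty$-equivalent to the first through $\mathcal T$.

*No linear relation survives.* Let $\ell=(\bar\ell,\ell_n)$. Since $\alpha''=\tau''\mu$,

$$
\partial_w^2(\ell\cdot\mathcal T)=\tau''\,(\bar\ell\cdot\mu+\ell_n),
$$

and $\tau''$ never vanishes. If $\ell\cdot\mathcal T$ is affine on an open set, then $\bar\ell\cdot\mu+\ell_n=0$ on an interval. Differentiating gives $\sum_j\bar\ell_j\,j^2\cos jw=0$ on that interval. Hence $\bar\ell=0$, and then $\ell_n=0$. ∎

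### A.2 Proofs of Theorems 4.2 and 4.4

For an admissible model with a quadratic energy, $d=BF-K\xi$. Convexity of $\mathcal D$ gives

$$
\frac{\mathrm d}{\mathrm dt}\,\tfrac12\xi\cdot K\xi=(BF-d)\cdot\nabla\mathcal D(d)\le\mathcal D(BF)-\mathcal D(d). \tag{A.2}
$$

The right side is negative for large $|\xi|$. Solutions therefore exist, and $\xi$ and $d$ are bounded in terms of $\sup|F|$, independently of $t_*$.

**Proof of Theorem 4.2.** Choose $R$ so that every $\tau_j''$ is supported in $[-R,R]$. Set

$$g=\max_j\sup|\tau_j''/\tau_j'|,\qquad \lambda=4g+1,\qquad M=k^2e^{\lambda R}.$$

Take $\mathcal W=\tfrac12|f|^2+\tfrac12|f-x|^2+\tfrac12|w|^2$ and

$$
\mathcal D(\sigma,y)=M\sum_{a=1}^m(\cosh\lambda\sigma_a-1)+\sum_{j=1}^kj\big(\cosh\lambda(y_j-\sigma_1)-1\big).
$$

*Convexity.* Apply (3.3) to each $w_j$. The resulting $\Psi$ is a bi-Lipschitz diffeomorphism, so $\widetilde{\mathcal D}=\mathcal D\circ\Psi^{-1}$ is globally defined and superlinear. With $c_j=\cosh\lambda(y_j-\sigma_1)$, the Hessian form of $\mathcal D$ on a vector $(u,v)$ is

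$$
\lambda^2M\sum_a\cosh(\lambda\sigma_a)\,u_a^2+\lambda^2\sum_jjc_j(v_j-u_1)^2. \tag{A.3}
$$

The $j$th correction in (3.5) vanishes unless $|y_j|\le R$. In that case $c_j\le e^{\lambda R}\cosh\lambda\sigma_1$, and the correction has absolute value at most

$$
g\lambda jc_jv_j^2\le\tfrac12\lambda^2jc_j\big((v_j-u_1)^2+u_1^2\big).
$$

Since $\sum_jj\le k^2$, the corrections add up to at most half of (A.3). So $\widetilde{\mathcal D}$ is admissible, and Lemma 3.1 gives the equivalence.

*Minimality.* Feedback preserves controllability, so we may treat $\sigma=F-x$ as the input. The linearization becomes

$$
\frac{\mathrm d}{\mathrm dt}\Big(x_1+\sum_jw_j\Big)=\lambda^2M\sigma_1,\qquad
\dot w_j=-\lambda^2j\,(w_j+\sigma_1),\qquad
\dot x_a=\lambda^2M\sigma_a\quad(a\ge2).
$$

The block driven by $\sigma_1$ is diagonal, with distinct eigenvalues and nonzero input coefficients. Each remaining variable has its own input. The system is therefore controllable.

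*Range of $w_j$.* For a constant $s$, the feedback $F=x+se_1$ generates a bounded history. The quantity $q=w_j+s$ solves $\dot q=-j\lambda\sinh\lambda q$. Since $1/\sinh$ is integrable at infinity, $q(t_*)$ is bounded independently of $s$. The continuous function $s\mapsto w_j(t_*)=q(t_*)-s$ is therefore onto $\mathbb R$. ∎

**Proof of Theorem 4.4.** Since $n>m$, there is a vector $v$ with $B^\top v=0$ and $v\cdot Kv=1$. Write $p=x+wv$ with $v\cdot Kx=0$. This gives (3.2).

By (A.2), all forces attained with $\sup|F|\le\rho$ lie in a compact set. If $\tau$ is $C^2$-close to the identity on $[-R,R]$, then so is the function $\psi$ in (3.3). For large $R$ and small $\varepsilon$, Lemmas 3.1 and 3.2 give the equivalent model.

Let $\chi(w)=\int_0^w\mathrm ds/\tau'(s)$. By (3.4), if the two energies agree near the origin, then $\chi/\chi'=w$ there. This makes $\chi$, and hence $\tau$, linear near zero. Finally, minimality makes a neighbourhood of the origin reachable. ∎

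### A.3 Proof of Lemma 4.5 and the Compatibility Identities

From now on the reference model is linear and minimal. We choose coordinates with $G=I$. Then $\dot\xi=d=BF-K\xi$, and the vectors $K^jBf$ span $\mathbb R^n$.

**Proof of Lemma 4.5.** Start the competitor from a state $\tilde p$ with $F=0$. Let $\widetilde O(\tilde p)$ list the initial time derivatives of its stress, of orders $0,\dots,n-1$. The map $\widetilde O$ is smooth. The corresponding map $O$ for the reference model is linear, and observability gives it a linear left inverse $O^+$. Put $\pi=O^+\widetilde O$. Continuing any allowed history by zero after time $t$ shows that

$$
\pi(\eta(t))=\xi(t). \tag{A.4}
$$

This argument applies for $t<t_*$, and the identity extends to $t_*$ by continuity.

By controllability, there is a continuous history $F_p$ on $[0,t_*/2]$, depending linearly on $p$, that steers $\xi$ from $0$ to $p$. Let $P$ be a ball on which $\sup|F_p|<\rho$, with $P=\mathbb R^n$ if $\rho=\infty$. Define $\mathcal T(p)$ as the value of $\eta(t_*/2)$ under $F_p$. Then $\mathcal T$ is smooth, $\mathcal T(0)=0$ and $\pi\circ\mathcal T=\mathrm{id}$. Hence $\mathcal T$ is a diffeomorphism onto an open set.

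While $\xi(t)\in P$, the equality $\eta(t)=\mathcal T(\xi(t))$ is a closed condition on $t$. By (A.4), it is equivalent to the open condition $\eta(t)\in\mathcal T(P)$. It holds at $t=0$, so it persists. ∎

Now follow $F_p$ by a constant strain $f$ with $|f|<\rho$. Compare the stresses, and differentiate (A.4) from the right at $t_*/2$. With $\tilde d=-\partial_{\tilde p}\widetilde{\mathcal W}(f,\mathcal T(p))$, this gives

$$
\partial_f\widetilde{\mathcal W}(f,\mathcal T(p))=\partial_f\mathcal W(f,p),\qquad
\nabla\widetilde{\mathcal D}(\tilde d)=\nabla\mathcal T(p)\,d. \tag{A.5}
$$

The first identity implies $\widetilde{\mathcal W}(f,\mathcal T(p))=\mathcal W(f,p)-h(p)$ for a smooth function $h$. Hence $\nabla\mathcal T^\top\tilde d=d+\nabla h$. Define

$$
\Gamma(u,v)=\nabla\mathcal T^{-1}\nabla^2\mathcal T[u,v],\qquad
\bar K=\nabla\mathcal T^\top\,\partial_{\tilde p}^2\widetilde{\mathcal W}\,\nabla\mathcal T,\qquad
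\bar G=\nabla\mathcal T^{-1}\,\nabla^2\widetilde{\mathcal D}(\tilde d)\,\nabla\mathcal T^{-\top}.
$$

The symmetric bilinear map $\Gamma$ depends only on $p$. The matrices $\bar K$ and $\bar G$ depend on $(f,p)$ and are symmetric positive definite. We write $u\cdot\Gamma$ for the symmetric matrix of the form $(v,z)\mapsto u\cdot\Gamma(v,z)$.

Differentiating the relation between the energies twice in $p$ gives

$$
\bar K=K-\nabla^2h+(d+\nabla h)\cdot\Gamma. \tag{A.6}
$$

Differentiating the second identity of (A.5) in $f$ and in $p$ gives

$$
\bar GB=B,\qquad \bar G\bar K=K-\Gamma(d,\cdot). \tag{A.7}
$$

### A.4 Proof of Theorem 4.6

The identities above now hold for all $(f,p)$. We use one elementary fact: an affine family of matrices that is symmetric positive definite along an entire line is constant along that line.

Call $u\in\mathbb R^n$ *good* if, at every $(f,p)$,

$$
u\cdot\Gamma=0,\qquad \Gamma(u,\cdot)=0,\qquad \bar Gu=u.
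$$

*Every vector $Bf$ is good.* By (A.6), $\bar K$ is affine in $f$, so it is independent of $f$. This means $(Bf)\cdot\Gamma=0$. By (A.7), $\bar G$ is then affine in $f$, so it too is independent of $f$. This means $\Gamma(Bf,\cdot)=0$. The third condition is part of (A.7).

*If $u$ is good, so is $Ku$.* Multiplying the second identity of (A.7) on the left by $u^\top$ gives $\bar Ku=Ku$. Applying the same identity to $u$ then gives $\bar GKu=Ku$. Applying (A.6) to $u$ gives $\nabla^2h\,u=0$.

It follows that $\nabla h$ is invariant under the translations $p\mapsto p+su$. So is $\nabla\mathcal T$, because $\Gamma(u,\cdot)=0$. Hence $\nabla^2h$ and $\Gamma$ are invariant as well, while $d$ changes by $-sKu$. By (A.6),

$$
\bar K(f,p+su)=\bar K(f,p)-s\,(Ku)\cdot\Gamma\qquad\text{for all }s\in\mathbb R.
$$

Thus $(Ku)\cdot\Gamma=0$. Now (A.7) gives

$$
\bar G(f,p+su)=\bar G(f,p)+s\,\Gamma(Ku,\cdot)\,\bar K(f,p)^{-1},
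$$

so $\Gamma(Ku,\cdot)=0$.

The good vectors form a subspace, and by minimality it is all of $\mathbb R^n$. Therefore $\Gamma=0$ and $\nabla^2h=0$. Since $\mathcal T$, $h$ and $\nabla h$ vanish at the origin, $\mathcal T$ is a linear map $A$ and $h=0$. The second identity of (A.5) becomes $\nabla\widetilde{\mathcal D}(A^{-\top}d)=Ad$ for all $d$, which integrates to the claim. ∎

### A.5 Proof of Theorem 4.7

*Scaling and the lower bound.* Replace the potentials of a $1$-competitor by $\rho^2\widetilde{\mathcal W}(\cdot/\rho)$ and $\rho^2\widetilde{\mathcal D}(\cdot/\rho)$. The result is a $\rho$-competitor, with map $\rho\,\mathcal T(\cdot/\rho)$. This correspondence is bijective, so $\mathcal N(\rho)=\mathcal N(1)/\rho$. Theorem 4.4 with $\tau''(0)\ne0$ gives $\mathcal N(1)>0$.

It remains to bound $\Gamma$ at the origin, uniformly over $1$-competitors, under the rank condition.

*Equilibrium directions.* Let $p=K^{-1}Bf$ with $f$ small. Then $d=0$, and (A.5) gives $\tilde d=0$. By (A.7), the matrix $K\bar G=\bar G\bar K\bar G$ is symmetric, so $K$ and $\bar G$ commute. Hence $\bar GK^jB=K^jB$ for all $j$. Minimality gives $\bar G=I$, and then $\bar K=K$.

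In particular, $\nabla\mathcal T\,\nabla\mathcal T^\top=\nabla^2\widetilde{\mathcal D}(0)$ is constant on these states. Differentiating at the origin shows that

$$
\Gamma(u,\cdot)\text{ is antisymmetric for all }u\in K^{-1}\operatorname{ran}B. \tag{A.8}
$$

*Directly driven directions.* Take $p=0$ and $|f|<1$, and put $Y=(Bf)\cdot\Gamma$ and $L=\Gamma(Bf,\cdot)$. At the strain $sf$, with $|s|\le1$, identities (A.6) and (A.7) read

$$
\bar K=K+sY,\qquad \bar G=I-sE(s),\qquad E(s):=(L+Y)(K+sY)^{-1}.
$$

Positivity of $\bar K$ gives $|Y|\le|K|$ in the operator norm. The matrix $E(s)$ is symmetric for $s\neq0$, and also for $s=0$ by continuity. Positivity of $\bar G$ gives $sE(s)\le I$.

Let $s_0=1/(3|K||K^{-1}|)$. Since $E(s)=E(0)(I+sYK^{-1})^{-1}$, we have $|E(\pm s_0)-E(0)|\le\frac12|E(0)|$. Therefore

$$
\pm E(0)\le\Big(\frac1{s_0}+\frac12|E(0)|\Big)I,
$$

and so $|E(0)|\le2/s_0$. It follows that $|L|=|E(0)K-Y|\le(1+2/s_0)|K|$.

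*All directions.* The rank condition says that $\mathbb R^n=\operatorname{ran}B+K^{-1}\operatorname{ran}B$. By (A.8) and the bound on $L$, the trilinear form

$$
Q(u;v,z)=z\cdot\Gamma(u,v)+v\cdot\Gamma(u,z)
$$

is bounded in terms of $K$ and $B$ alone. The Christoffel identity

$$
2\,z\cdot\Gamma(u,v)=Q(u;v,z)+Q(v;u,z)-Q(z;u,v)
$$

then bounds $\Gamma$. ∎

### A.6 Proof of Theorem 4.8

Rotate the coordinates so that $\operatorname{ran}B=\operatorname{span}(e_1,\dots,e_m)$. The indices $a,b,c$ run up to $m$, and $i,j,k,l,q$ run up to $n$. Only $q$ is summed.

By minimality, the vector $(K_{an})_a$ is nonzero. After a further rotation of $\operatorname{ran}B$, all its entries are nonzero. Write $d=(s,y)$. The component $y=-(Kp)_n$ is independent of $f$, while $s$ ranges over an open set for each fixed $p$. The split coordinate $w$ is a nonzero multiple of $y$, and its axis is $\ker B^\top=\mathbb Re_n$.

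Write $\Gamma^l_{jk}=e_l\cdot\Gamma(e_j,e_k)$. With derivatives taken at fixed $f$, set

$$
R^l_{ijk}=\partial_i\Gamma^l_{jk}+\Gamma^l_{iq}\Gamma^q_{jk},\qquad
H_{ijk}=\partial_i\bar K_{jk}-\bar K_{qk}\Gamma^q_{ij}-\bar K_{jq}\Gamma^q_{ik}.
$$

These equal $(\nabla\mathcal T^{-1}\partial_i\partial_j\partial_k\mathcal T)_l$ and $\partial_{\tilde p}^3\widetilde{\mathcal W}[\partial_i\mathcal T,\partial_j\mathcal T,\partial_k\mathcal T]$, respectively. Both are therefore symmetric in $i,j,k$.

*Step 1: $\Gamma^a_{bk}=0$.* Since $\bar Ge_a=e_a$, identity (A.7) gives

$$
\bar K_{ak}=K_{ak}-\Gamma^a_{qk}d_q. \tag{A.9}
$$

Comparing the derivatives of (A.6) and (A.9) in $s_b$ gives $\Gamma^b_{ak}=-\Gamma^a_{bk}$. Thus $\Gamma^a_{bc}$ is antisymmetric in $a,b$ and symmetric in $b,c$, so it vanishes.

Now (A.9) reads $\bar K_{ab}-K_{ab}=-y\,\Gamma^a_{bn}$. The left side is symmetric in $a,b$ and the right side is antisymmetric, so both vanish. Since $y\neq0$ on a dense set, $\Gamma^a_{bn}=0$.

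*Step 2: $\Gamma^a_{nn}=0$.* Fix $a$, and put $\lambda=\Gamma^a_{nn}$, $\kappa=\Gamma^n_{an}$ and $\beta=K_{an}\ne0$. Then $\partial_ay=-\beta$ and $\bar K_{an}=\beta-y\lambda$. Suppose that the open set where $\lambda\neq0$ is nonempty, and work on it.

The identity $R^a_{naa}=R^a_{ana}$ gives $\lambda\Gamma^n_{aa}=0$, so $\Gamma(e_a,e_a)=0$. The identities $R^a_{ann}=R^a_{nan}$ and $R^n_{aan}=R^n_{naa}$ then give

$$
\partial_a\lambda=\lambda\kappa,\qquad \partial_a\kappa=-\kappa^2,\qquad\text{and hence}\qquad \partial_a(\lambda\kappa)=0.
$$

The identity $H_{aan}=H_{naa}$ gives $\partial_a\bar K_{an}+\kappa\bar K_{an}=0$, that is,

$$
\beta(\lambda+\kappa)=2y\lambda\kappa. \tag{A.10}
$$

Applying $\partial_a$ to (A.10) gives $\kappa^2=3\lambda\kappa$. Applying it again gives $\kappa^3=0$. Then (A.10) forces $\lambda=0$, a contradiction. Hence $\Gamma$ takes its values in $\mathbb Re_n$.

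*Step 3: $\bar K=K$ near the origin.* By (A.6) and (A.9), we have $\bar K-K=\nu(p)\,e_n\otimes e_n$ for a smooth function $\nu$. By (A.5),

$$
\nabla_p\Big(\widetilde{\mathcal D}(\tilde d)-\tfrac12|d|^2\Big)=-(\bar K-K)d=-\nu y\,e_n.
$$

Since the right side is a gradient on the ball $P$, the product $\nu y$ depends only on $p_n$. The hyperplane $y=0$ meets every slice $\{p_n=\text{const}\}$ of $P$ with $|p_n|$ small. Hence $\nu y=0$ on a smaller ball, and so $\nu=0$ there.

*Step 4: integration.* On this ball, $H_{ijk}=H_{jik}$ becomes $K_{jn}\Gamma^n_{ik}=K_{in}\Gamma^n_{jk}$. Take $j=n$, and contract in $i$ with any vector $u$ satisfying $(Ku)_n=0$. This gives $\Gamma(u,\cdot)=0$.

In the split coordinates, therefore, $A^{-1}\mathcal T(x,w)=(x,0)+\gamma(w)$, with $\gamma(0)=0$ and $\gamma'(0)=(0,1)$. By Step 2, $\gamma''$ is parallel to $\gamma'$. Thus $\gamma(w)=(0,\tau(w))$, as claimed.

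Given $\mathcal T$, the equality $\bar K=K$ and the first identity of (A.5) determine $\widetilde{\mathcal W}$ near the origin, because its value and gradient vanish there. The second identity of (A.5) then determines $\widetilde{\mathcal D}$ near the origin, because $p\mapsto\tilde d(0,p)$ is a local diffeomorphism. Once $A$ is undone, the potentials (3.4) satisfy the same relations. They therefore coincide with those of the competitor near the origin.

*The converse.* Extend a given germ $\tau$ to a diffeomorphism of $\mathbb R$. As $\rho\to0$, the maps $\tau(\rho\,\cdot)/\rho$ converge to the identity in $C^2$ on compact sets. For small $\rho$, Theorem 4.4 realizes this map by a $1$-competitor. The scaling of Section A.5 then realizes $\tau$ by a $\rho$-competitor. ∎
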